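\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\cC{{\cal C}}
\def\cG{{\cal G}}
\def\cM{{\cal M}}
\def\cN{{\cal N}}
\def\cV{{\cal V}}

\title{The Sample Complexity of Identifiability in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for learning a high-dimensional Gaussian graphical model (GGM) assume that its graph is sparse. We determine how many samples it takes to check such an assumption. A test must accept when the graph lies in a given class, and reject when the edges of strength at least $\kappa$ already place it outside the class. The covariance matrix is assumed to be well conditioned, and neither sparsity nor faithfulness is assumed. Let $p$ be the dimension and $N=\kappa^{-2}\log p$. For every class of bounded average degree that is closed under subgraphs and disjoint unions, we prove that the sample complexity has one of only two orders. It is $N+p^{1/2}N^{1/2}$ if the degrees in the class are bounded, and $N+p^{3/4}N^{1/4}$ otherwise. The second rate holds for forests, planar graphs and strongly $k$-separable graphs, and also for graphs with a generalized feedback vertex set. Both rates are attained by algorithms based on linear programming, which also recover the strong edges.
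\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) describes the conditional independence structure of a $p$-dimensional Gaussian vector by a graph $\cG$, whose edges are the non-zero off-diagonal entries of the precision matrix $\Omega=\Sigma^{-1}$ \citep{Lau96}. When $\cG$ is known to be sparse, it can be learned from far fewer than $p$ samples \citep{MB06,ATHW12}. For example, if the degrees are bounded and $\Sigma$ is well conditioned, then all edges with $|\Omega_{uv}|\ge\kappa$ can be found with a sample size of order
\begin{equation}
N=\kappa^{-2}\log p
\end{equation}
\citep{RSZZ15}. These guarantees say nothing if the sparsity assumption is false.

\citet{ST18} asked whether the assumption can itself be checked from few samples, and called this the identifiability problem. They gave algorithms for three properties: bounded degree, strong $k$-separability, and the existence of a generalized feedback vertex set (FVS). Their sample size is of order $\beta^{-2}k\log p$, where $\beta$ is a lower bound on every non-zero conditional covariance given $k$ variables. The presence of $\beta$ is a serious restriction. If one variable is conditionally dependent on $d$ others, then $\beta^2\le\lambda_{\max}(\Sigma)^2/d$. For any tree on $p$ nodes, their sample size is therefore at least of order $p\log p$.

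Other tests of graph properties also rely on prior structure. \citet{NLL19} obtain minimax rates of order $N$ for cycle testing and related problems, with a degree bound imposed under both hypotheses. \citet{DLZ24} test for trees and small separation number, using exact covariance queries and faithfulness. In linear regression with unknown design covariance, dense alternatives to a sparse model are known to cost about $\sqrt p$ samples \citep{VV10,CV21}. With no structure at all, \citet{KV18} estimate a residual variance from a sublinear sample, and show that the exponent of $p$ must tend to one as the accuracy increases.

In this paper we solve the identifiability problem for sparse graph classes, up to constant factors, assuming only that the eigenvalues of $\Sigma$ lie in a fixed interval $[1/M,M]$. Our main result, Theorem~\ref{th:main}, gives the following sample complexities.
\begin{center}
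\begin{tabular}{lll}
\hline
Class & All small $\kappa$ & Fixed $\kappa$\\
\hline
Degree at most $k$ & $N+p^{1/2}N^{1/2}$ & $(p\log p)^{1/2}$\\
Forests, planar, treewidth at most $k$ & $N+p^{3/4}N^{1/4}$ & $(p^3\log p)^{1/4}$\\
Strongly $k$-separable, generalized FVS & $N+p^{3/4}N^{1/4}$ & $(p^3\log p)^{1/4}$\\
\hline
\end{tabular}
\end{center}
No other rate occurs among classes of bounded average degree that are closed under subgraphs and disjoint unions. For fixed small $\kappa$, every such class can be identified from $o(p)$ samples, and none can be identified from $O(\log p)$ samples. The exponents do not depend on $M$ or $\kappa$.

The exponent $1/2$ is what the regression literature would suggest. Our main contribution is the exponent $3/4$, in both directions. For the upper bound, we find the nodes whose rows of $\Omega$ cannot be verified, condition on them, and verify what remains with a statistic of degree four in the covariance. For the lower bound, we show that a union of stars can conceal a clique of strong edges among its centers.

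Several ingredients come from earlier work. We use the row estimator of \citet{CLL11} and the one-step correction of \citet{JvdG15}. The error order $p^{(r-1)/2}n^{-r/2}$ for polynomials of degree $r$ in a covariance matrix appears in \citet{KV18}. Conditioning on a set of hubs is the idea behind FVS methods \citep{LW13,ST18}. The link between sparsity testing and honest confidence sets is developed by \citet{NvdG13}.

Section~\ref{s:prelim} states the problem and collects the probabilistic tools. Section~\ref{s:deg} treats degree bounded GGMs. Section~\ref{s:up} gives the algorithm for general sparse graphs, and Section~\ref{s:low} gives the matching lower bound. Section~\ref{s:main} derives the dichotomy and applies it to strong separability and generalized FVSs. Section~\ref{s:conc} concludes.

\section{Preliminaries}\label{s:prelim}

Let $\cV=\{1,\dots,p\}$ and $X\sim\cN(0,\Sigma)$. Fix $M>1$, and let $\cM$ be the set of covariance matrices with all eigenvalues in $[1/M,M]$. Throughout, $\Sigma\in\cM$ and $p$ is sufficiently large. Positive constants $c,C,C_0,C_1,\dots$ depend only on $M$ unless stated otherwise, and $c,C$ may change between occurrences. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, $e_u$ for a coordinate vector, and $d_u$ for the degree of $u$ in $\cG$. The graph $\cG_\kappa$ on $\cV$ consists of the edges with $|\Omega_{uv}|\ge\kappa$, where $0<\kappa\le1$.

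For $H\subseteq\cV$ and $L=\cV\setminus H$, define
\begin{equation}
A=\Sigma_{L\mid H}=\Sigma_L-\Sigma_{LH}\Sigma_H^{-1}\Sigma_{HL},\qquad
B=\Sigma_{LH}\Sigma_H^{-1},\qquad Q=[\,I_L,\ -B\,],
\end{equation}
where the columns of $Q$ are indexed by $\cV$. Let $K$ be $\Sigma_H^{-1}$ padded with zeros to size $p\times p$. Block inversion gives
\begin{equation}\label{eq:block}
\Omega=K+Q^TA^{-1}Q,\qquad A^{-1}=\Omega_L.
\end{equation}
The eigenvalues of $A$ lie in $[1/M,M]$. Also $\|K\|\le M$, and $\|Q\|\le M$ because $Q^TQ\preceq MQ^TA^{-1}Q\preceq M\Omega$.

A graph is \emph{$k$-degenerate} if each of its non-empty subgraphs has a node of degree at most $k$. By removing such nodes one at a time, we can assign every edge to an endpoint so that no node receives more than $k$ edges.

\begin{definition}
A \emph{sparse class} with parameter $k\ge1$ is a family $\cC$ of $k$-degenerate graphs that contains all edgeless graphs and is closed under isomorphism and under taking subgraphs.
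\end{definition}

For a family closed under subgraphs, bounded degeneracy is equivalent to bounded average degree. No member of a sparse class contains a clique on $k+2$ nodes.

\begin{definition}
A test \emph{identifies} $\cC$ at strength $\kappa$ if, for every $\Sigma\in\cM$, it accepts with probability at least $2/3$ when $\cG\in\cC$, and rejects with probability at least $2/3$ when $\cG_\kappa\notin\cC$. The least number of i.i.d.\ samples for which such a test exists is denoted by $n^*(\cC)$.
\end{definition}

Weak edges are allowed under both hypotheses. Forbidding them would bring back the assumption we want to check, since $\cG=\cG_\kappa$ implies $d_u\le M^2/\kappa^2$ for all $u$.

Our algorithms output a symmetric matrix $\wh\Omega$ and a radius $\wh\rho$, which may be infinite. We call this pair a \emph{certified estimate} if
\begin{equation}\label{eq:cert}
\P\big(\|\wh\Omega-\Omega\|_{\max}\le\wh\rho\,\big)\ge1-1/p\qquad\text{for every }\Sigma\in\cM.
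\end{equation}

\begin{lemma}\label{l:test}
Suppose a certified estimate satisfies $\P(\wh\rho<\kappa/2)\ge1-1/p$ whenever $\cG\in\cC$. Let $\wh\cG$ have the edges with $|\wh\Omega_{uv}|>\wh\rho$, and accept if and only if $\wh\rho<\kappa/2$ and $\wh\cG\in\cC$. This test identifies $\cC$ with error probability at most $2/p$.
\end{lemma}

\begin{proof}
If $\|\wh\Omega-\Omega\|_{\max}\le\wh\rho<\kappa/2$, then $\cG_\kappa\subseteq\wh\cG\subseteq\cG$. Since $\cC$ is closed under subgraphs, $\cG\in\cC$ then implies $\wh\cG\in\cC$, and $\wh\cG\in\cC$ implies $\cG_\kappa\in\cC$.
\end{proof}

The inclusions in this proof show that the test also learns the graph. Outside an event of probability $1/p$, an accepted $\wh\cG$ contains every strong edge and no false edge.

\subsection{Sample Analysis}

The algorithms divide the data into at most seven independent batches of size $n$, where $n\ge C\log p$ for a large $C$. Put
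\begin{equation}
\delta=\sqrt{(\log p)/n},\qquad \gamma=\sqrt{1+p/n}.
\end{equation}
We call an event \emph{likely} if it fails with probability $O(p^{-5})$. We only intersect $O(p^2)$ likely events, so the total failure probability stays below $1/p$.

Let $S$ be the scatter matrix of one batch, that is, the sum of the outer products of its samples. For a fixed $H$ with $|H|\le n/2$, let $\nu=n-|H|$ and
\begin{equation}\label{eq:est}
\wh A=S_{L\mid H}/\nu,\qquad \wh B=S_{LH}S_H^{-1},\qquad \wh Q=[\,I_L,\ -\wh B\,],\qquad \wh K=(\nu+1)S_H^{-1},
\end{equation}
with $\wh K$ padded with zeros. If $H$ is empty, $\wh A$ is the sample covariance matrix $\wh\Sigma$.

For a random matrix $\wh Z$ that estimates a fixed matrix $Z$ with $\|Z\|\le C$, consider two properties.
\begin{itemize}
\item[(P1)] For each fixed pair of unit vectors $x,y$, it is likely that $|x^T(\wh Z-Z)y|\le C\delta$.
\item[(P2)] For each fixed unit vector $y$, it is likely that $\|\wh Zy\|\le C\gamma$.
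\end{itemize}
Both are preserved by the map $\wh Z\mapsto D_0+D_1\wh ZD_2$ for fixed matrices $D_i$ of bounded norm. Property (P1) is also preserved by transposition.

\begin{lemma}\label{l:batch}
The estimates $\wh A$ and $\wh Q$ satisfy (P1) and (P2), and $\wh K$ satisfies (P1).
\end{lemma}

\begin{proof}
We use the bound $\P(|\chi^2_d-d|>2\sqrt{dt}+2t)\le2e^{-t}$ \citep{LM00} with $t=5\log p$, and the following standard facts \citep[Section 3.2]{Mui82}. The matrix $S_{L\mid H}$ is Wishart with scale $A$ and $\nu$ degrees of freedom. For non-zero $y\in\R^H$, the ratio $y^T\Sigma_H^{-1}y/y^TS_H^{-1}y$ is $\chi^2_{\nu+1}$. Given $S_H$, the vector $(\wh B-B)y$ is $\cN(0,(y^TS_H^{-1}y)A)$.

The first two facts give (P1) for $\wh A$ and $\wh K$ when $x=y$, and polarization gives the general case. For a unit vector $y$ it is likely that $y^TS_H^{-1}y\le C/n$. The third fact then makes it likely that $|x^T(\wh B-B)y|\le C\delta$ and $\|(\wh B-B)y\|\le C\sqrt{p/n}$. This proves both properties for $\wh Q$.

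Finally, write $\wh A=A^{1/2}G^TGA^{1/2}/\nu$, where $G$ is a $\nu\times|L|$ standard Gaussian matrix. For a unit vector $y$ we have $G^TGy=\|Gy\|^2y+\|Gy\|g$, where $g$ is standard Gaussian on $y^\perp$. It is likely that $\|Gy\|^2\le2\nu$ and $\|g\|^2\le Cp$, which gives (P2) for $\wh A$.
\end{proof}

\begin{lemma}\label{l:prod}
Let $r\le4$, and let $\wh Z_1,\dots,\wh Z_r$ be independent. Suppose all of them satisfy (P1), and $\wh Z_2,\dots,\wh Z_r$ satisfy (P2). For fixed unit vectors $x,y$ it is likely that
\[
|x^T(\wh Z_1\cdots\wh Z_r-Z_1\cdots Z_r)y|\le C\delta\gamma^{r-1}.
\]
\end{lemma}

\begin{proof}
The difference is $\sum_jx^TZ_1\cdots Z_{j-1}(\wh Z_j-Z_j)y_j$, where $y_j=\wh Z_{j+1}\cdots\wh Z_ry$. The vector $y_j$ is independent of $\wh Z_j$. Applying (P2) conditionally, from right to left, gives $\|y_j\|\le C\gamma^{r-j}$. Applying (P1) conditionally on $y_j$ bounds the $j$th term by $C\delta\|y_j\|$.
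\end{proof}

\subsection{Unfaithful Relationships and Hidden Directions}

Our lower bounds use edges that are invisible in the corresponding covariances. Let $z$ be a unit vector, and let $w\perp z$ with $\|w\|<1$. Inverting a $2\times2$ matrix on the span of $w$ and $z$ gives
\begin{equation}\label{eq:inv}
x^T(I+wz^T+zw^T)^{-1}y=\ip xy+\frac{\ip xw\ip yw}{1-\|w\|^2}\qquad\text{for }x,y\perp z.
\end{equation}
If $w$ and $z$ have disjoint supports, the nodes in the support of $w$ are uncorrelated and yet form a clique. \citet{RSZZ15} use a related perturbation with sparse $z$.

We recall the second moment method. A test with both errors at most $1/3$ forces any mixture of null laws and any mixture of alternative laws to be at total variation distance at least $1/3$. This distance is at most $\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence. If $\ell_\Phi$ is the likelihood ratio of $n$ samples from $\cN(0,I+\Phi)$ against $\cN(0,I)$, a Gaussian integral gives
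\begin{equation}\label{eq:det}
\E_{\cN(0,I)}[\ell_\Phi\ell_{\Phi'}]=\det(I-\Phi\Phi')^{-n/2}\qquad\text{for }\|\Phi\|,\|\Phi'\|<1.
\end{equation}
The next lemma allows the test to have side information about $w$.

\begin{lemma}\label{l:hidden}
Let $\cV_1,\cV_2$ be disjoint sets of coordinates with $|\cV_2|=q$. Let $(w,D)$ be a random pair, where $w$ is supported on $\cV_1$ and $\|w\|\le1/2$. Independently, let $z$ have i.i.d.\ uniform entries $\pm q^{-1/2}$ on $\cV_2$ and zeros elsewhere. Under $\P_0$ we observe $D$ and $n$ independent samples from $\cN(0,I)$. Under $\P_1$ we observe $D$ and $n$ samples that are i.i.d.\ $\cN(0,I+wz^T+zw^T)$ given $(w,D,z)$. Then
\[
1+\chi^2(\P_1\|\P_0)\le\E\exp\big(3n^2\ip w{w'}^2/q\big),
\]
where $w,w'$ are independent draws from the conditional law of $w$ given the same $D$.
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$, and put $\theta=\ip w{w'}$ and $\zeta=\ip z{z'}$. The product of the two perturbations is $\zeta ww'^T+\theta zz'^T$, so the determinant in \eqref{eq:det} is $(1-\theta\zeta)^2$. Conditioning on $D$ gives $1+\chi^2=\E(1-\theta\zeta)^{-n}$.

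Write $\theta\zeta=\tanh y$. Since $|\theta\zeta|\le1/4$, we have $|y|\le1.1|\theta\zeta|$, and
\[
\tfrac12\big[(1-\theta\zeta)^{-n}+(1+\theta\zeta)^{-n}\big]=\cosh^n(y)\cosh(ny)\le\cosh(2ny)\le\cosh(2.2\,n\theta\zeta).
\]
The variable $\zeta$ is independent of $\theta$ and is an average of $q$ independent signs. It is therefore symmetric and satisfies $\E\cosh(\lambda\zeta)\le e^{\lambda^2/(2q)}$, which proves the claim.
\end{proof}

\section{Degree Bounded GGMs}\label{s:deg}

We start with bounded degree, where each row of $\Omega$ can be verified separately. A vector $x_u$ is close to $\Omega e_u$ exactly when the residual
\begin{equation}
r_u=e_u-\Sigma x_u
\end{equation}
is short. Algorithm~\ref{a:deg} computes a candidate $x_u$ from one batch, and estimates $\|r_u\|^2$ from two others. The constants in both of our algorithms are fixed in the proofs.

\begin{algorithm}[ht]
\caption{Certifying a degree bounded GGM}\label{a:deg}
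\begin{algorithmic}[1]
\STATE {\bfseries Input:} Sample covariance matrices $\wh\Sigma_1,\wh\Sigma_2,\wh\Sigma_3$ of three batches.
\FOR{$u\in\cV$}
\STATE Let $\tilde x_u$ minimize $\|x\|_1$ subject to $\|\wh\Sigma_1x-e_u\|_\infty\le C_0\delta$, with $\tilde x_u=0$ if this is infeasible.
\STATE Let $x_u$ be the projection of $\tilde x_u$ onto the ball $\|x\|\le M$.
\STATE Set $U_u=(e_u-\wh\Sigma_2x_u)^T(e_u-\wh\Sigma_3x_u)$.
\ENDFOR
\STATE Output $\wh\Omega_{uv}=e_v^Tx_u+e_u^Tx_v-x_u^T\wh\Sigma_2x_v$ and $\wh\rho=M\max_uU_u+C_3\delta\gamma$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:rows}
For a suitable $C_0$, there are constants $c_0,C_1,C_2$ such that, with probability $1-O(p^{-3})$, every $u\in\cV$ satisfies:
\begin{itemize}
\item[(a)] $\big|U_u-\|r_u\|^2\big|\le C_1\delta\gamma$;
\item[(b)] if $(d_u+1)\delta^2\le c_0$, then $\|r_u\|^2\le C_2(d_u+1)\delta^2$.
\end{itemize}
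\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{l:prod} with two factors, conditionally on the first batch.

For (b), note that $e_j^T(\wh\Sigma_1\Omega e_u-e_u)=e_j^T(\wh\Sigma_1-\Sigma)\Omega e_u$. By (P1), every $\Omega e_u$ is feasible for its program when $C_0$ is large. Let $s=d_u+1$ and $\xi=\tilde x_u-\Omega e_u$. Since $\Omega e_u$ has $s$ non-zero entries and $\|\tilde x_u\|_1\le\|\Omega e_u\|_1$, we have $\|\xi\|_1\le2\sqrt s\|\xi\|$. Feasibility of both vectors gives
\[
\xi^T\wh\Sigma_1\xi\le2C_0\delta\|\xi\|_1\le4C_0\delta\sqrt s\|\xi\|.
\]
Theorem 1 of \citet{RWY10} states that, with probability at least $1-Ce^{-cn}$,
\[
(x^T\wh\Sigma_1x)^{1/2}\ge\tfrac14\|\Sigma^{1/2}x\|-9\big(\max_j\Sigma_{jj}\big)^{1/2}\delta\|x\|_1\qquad\text{for all }x\in\R^p.
\]
For small $c_0$ this yields $\xi^T\wh\Sigma_1\xi\ge\|\xi\|^2/(64M)$, so $\|\xi\|\le C\sqrt s\,\delta$. The projection does not increase the distance to $\Omega e_u$, which lies in the ball. Hence $\|r_u\|\le M\|\xi\|$.
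\end{proof}

\begin{theorem}\label{th:degup}
Algorithm~\ref{a:deg} outputs a certified estimate. If all degrees in $\cG$ are at most $\Delta$, where $\Delta\ge1$ and $2\Delta\delta^2\le c_0$, then $\wh\rho\le C(\delta\gamma+\Delta\delta^2)$ with probability at least $1-1/p$.
\end{theorem}

\begin{proof}
Expanding $r_u^T\Omega r_v$ gives
\[
\Omega_{uv}=e_v^Tx_u+e_u^Tx_v-x_u^T\Sigma x_v+r_u^T\Omega r_v.
\]
By (P1), replacing $\Sigma$ with $\wh\Sigma_2$ in the third term changes it by at most $C\delta$. By Lemma~\ref{l:rows}(a), the last term has absolute value at most $M(\max_uU_u+C_1\delta\gamma)$. This proves \eqref{eq:cert} for large $C_3$. The bound on $\wh\rho$ follows from both parts of Lemma~\ref{l:rows}.
\end{proof}

\begin{theorem}\label{th:deglow}
Fix $h\ge2$. There are $c,\kappa_0>0$, depending on $h$ and $M$, such that the following holds for $\kappa\le\kappa_0$ and large $p$. With $n\le c(N+\sqrt{pN})$ samples, no test with both errors at most $1/3$ distinguishes $\Sigma=I$ from the models in $\cM$ for which $\cG_\kappa$ contains an $h$-clique.
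\end{theorem}

\begin{proof}
Take disjoint sets $\cV_1,\cV_2$ of size $q=\lfloor p/2\rfloor$, and fix $\lfloor q/h\rfloor$ disjoint groups of $h$ nodes in $\cV_1$. Let $w$ be $\sqrt\kappa$ times the indicator of a uniformly chosen group. Two independent copies have $\ip w{w'}=h\kappa$ with probability $1/\lfloor q/h\rfloor$, and are orthogonal otherwise. Both families below lie in $\cM$ when $\kappa_0$ is small.

First let $\Sigma=I+2ww^T$. Distinct nodes of the chosen group have $|\Omega_{uv}|=2\kappa/(1+2h\kappa)\ge\kappa$. By \eqref{eq:det},
\[
\chi^2\le(1-4h^2\kappa^2)^{-n/2}/\lfloor q/h\rfloor,
\]
which tends to zero if $n\le2cN$ and $c$ is small.

Next let $\Sigma=I+wz^T+zw^T$, with $z$ as in Lemma~\ref{l:hidden}. By \eqref{eq:inv}, distinct nodes of the group have $\Omega_{uv}=\kappa/(1-h\kappa)\ge\kappa$. Lemma~\ref{l:hidden} with no side information gives
\[
\chi^2\le\exp(3n^2h^2\kappa^2/q)/\lfloor q/h\rfloor,
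\]
which tends to zero if $n\le2c\sqrt{pN}$ and $c$ is small. At least one of the two conditions on $n$ holds.
\end{proof}

\begin{corollary}\label{c:deg}
Let $\cC$ be a sparse class whose graphs have maximum degree at most $k$. For $\kappa\le\kappa_0$ and large $p$, we have $n^*(\cC)=\Theta(N+\sqrt{pN})$. All constants depend only on $k$ and $M$.
\end{corollary}

\begin{proof}
If $n$ is a large enough multiple of $N+\sqrt{pN}$, the bound on $\wh\rho$ in Theorem~\ref{th:degup} is below $\kappa/2$, and Lemma~\ref{l:test} applies. The lower bound is Theorem~\ref{th:deglow} with $h=k+2$.
\end{proof}

\section{$k$-degenerate GGMs}\label{s:up}

In a graph with hubs, some rows of $\Omega$ cannot be estimated in Euclidean norm from $o(p)$ samples, so their residuals stay large. We will collect these nodes in a set $H$ and condition on it. By \eqref{eq:block}, it then suffices to verify that an approximate inverse $P$ of $A$ acts correctly on the columns of $Q$. The columns indexed by $H$ are themselves unknown. We therefore need $P$ to be accurate in spectral norm.

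Errors of size $\eta$ in each row can add up to an error of size $\eta\sqrt p$ in spectral norm. The next lemma avoids this loss, and requires no bound on the degrees.

\begin{lemma}\label{l:lp}
Let $W$ be a symmetric matrix indexed by $L$ whose off-diagonal support is a $k$-degenerate graph. Suppose $\|y_u-We_u\|\le\eta$ for all $u\in L$. From $(y_u)_{u\in L}$, $k$ and $\eta$, one linear program and a rounding step produce a symmetric matrix $P$ with $\|P-W\|\le31\sqrt k\,\eta$.
\end{lemma}

\begin{proof}
Give each pair $\{u,v\}$ five possible labels. One label has value $0$ and no owner. Each of the other four has a value, either $y_u(v)$ or $y_v(u)$, and an owner, either $u$ or $v$. A label of value $t$ costs $(t-y_u(v))^2$ at $u$ and $(t-y_v(u))^2$ at $v$. The linear program asks for a probability distribution on the labels of each pair such that, at every node, the expected number of owned pairs is at most $k$ and the expected total cost is at most $4\eta^2$.

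This program is feasible. Give the non-edges of $W$ the label with no owner. Assign the edges to owners using degeneracy, and give each edge whichever of its two values is closer to $W_{uv}$. In all cases the cost of $\{u,v\}$ at $u$ is at most $4(y_u(v)-W_{uv})^2$, and these numbers sum to at most $4\eta^2$.

Take any feasible solution, and choose for each pair a label of probability at least $1/5$. Each node now owns at most $5k$ pairs and has total cost at most $20\eta^2$. Let $P_{uv}$ be the value of the chosen label, and let $P_{uu}=y_u(u)$. Every column of $E=P-W$ has norm at most $(\sqrt{20}+1)\eta\le6\eta$, and $|E_{uu}|\le\eta$.

A pair with $E_{uv}\ne0$ is an edge of $W$ or has an owner. We can therefore assign each such pair to one endpoint so that every node receives at most $6k$ pairs. Write the off-diagonal part of $E$ as $J+J^T$, where row $u$ of $J$ holds the entries assigned to $u$. By the Cauchy--Schwarz inequality,
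\[
\|Jx\|^2\le6k\sum_u\sum_vJ_{uv}^2x_v^2\le6k\,(6\eta)^2\|x\|^2.
\]
Thus $\|E\|\le\eta+12\sqrt{6k}\,\eta\le31\sqrt k\,\eta$.
\end{proof}

In Algorithm~\ref{a:gen}, a subscript on an estimate from \eqref{eq:est} indicates its batch.

\begin{algorithm}[ht]
\caption{Certifying a $k$-degenerate GGM}\label{a:gen}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Seven batches and the parameter $k$.
\STATE Compute $x_u$ and $U_u$ from the first three batches as in Algorithm~\ref{a:deg}.
\STATE Set $H=\{u:U_u>2C_1\delta\gamma\}$, $L=\cV\setminus H$ and $\eta^2=3M^2C_1\delta\gamma$.
\STATE Compute $P$ as in Lemma~\ref{l:lp}, with $y_u$ the restriction of $x_u$ to $L$.
\IF{$|H|>n/2$, or the linear program is infeasible, or $\|P\|>2M$}
\STATE Output $\wh\Omega=0$ and $\wh\rho=\infty$.
\ELSE
\STATE Let $\wh\Omega$ be the symmetric part of $\wh K_4+\wh Q_4^T(2P-P\wh A_5P)\wh Q_7$.
\STATE For $u\in\cV$, set $T_u=e_u^T\wh Q_4^T(I-P\wh A_5)(I-\wh A_6P)\wh Q_7e_u$.
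\STATE Output $\wh\Omega$ and $\wh\rho=M\max_uT_u+C_4\delta\gamma^3$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:up}
Algorithm~\ref{a:gen} outputs a certified estimate. There are constants $c,C$, depending only on $M$, such that if $\cG$ is $k$-degenerate and $k\delta\gamma\le c$, then with probability at least $1-1/p$,
\[
\wh\rho\le C(k\delta\gamma+\delta\gamma^3).
\]
\end{theorem}

\begin{proof}
We first prove \eqref{eq:cert}, with no assumption on $\cG$. Condition on the first three batches, so that $H$ and $P$ are fixed. If $\wh\rho=\infty$ there is nothing to prove, so assume $|H|\le n/2$ and $\|P\|\le2M$. Let $R=I-AP$. Then $A^{-1}=2P-PAP+R^TA^{-1}R$, and \eqref{eq:block} becomes
\begin{equation}\label{eq:exp}
\Omega=K+Q^T(2P-PAP)Q+(RQ)^TA^{-1}(RQ).
\end{equation}
By Lemma~\ref{l:batch} and Lemma~\ref{l:prod} with three factors, $\wh\Omega$ is within $C\delta\gamma^2$ of the sum of the first two terms, in every entry. Every entry of the last term is at most $M\max_u\|RQe_u\|^2$ in absolute value. Lemma~\ref{l:prod} with four factors gives
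\begin{equation}\label{eq:T}
\big|T_u-\|RQe_u\|^2\big|\le C\delta\gamma^3\qquad\text{for all }u.
\end{equation}
These bounds hold together with probability $1-O(p^{-3})$, and they imply \eqref{eq:cert} for large $C_4$.

Now let $\cG$ be $k$-degenerate, and work on the event of Lemma~\ref{l:rows}. Suppose $d_u+1\le(C_1/C_2)\gamma/\delta$. Since $\delta\gamma\le c$, part (b) applies and gives $\|r_u\|^2\le C_1\delta\gamma$. Part (a) then shows that $u\in L$. As $\sum_u(d_u+1)\le3kp$ and $p\le n\gamma^2$, we obtain
\[
|H|\le Ckp\,\delta/\gamma\le Cn\,k\delta\gamma\le n/2.
\]
For every $u\in L$, whatever its degree, part (a) gives $\|r_u\|^2\le3C_1\delta\gamma$. Hence $\|x_u-\Omega e_u\|=\|\Omega r_u\|\le\eta$.

The matrix $\Omega_L$ is supported on an induced subgraph of $\cG$, so Lemma~\ref{l:lp} applies with $W=\Omega_L$. The program is feasible, and $\|P-\Omega_L\|^2\le Ck\delta\gamma$. For small $c$ this gives $\|P\|\le2M$, so the algorithm returns a finite radius. Finally, $R=A(\Omega_L-P)$ and $\|A\|,\|Q\|\le M$. Thus $\|RQe_u\|^2\le Ck\delta\gamma$ for all $u\in\cV$, and \eqref{eq:T} gives the bound on $\wh\rho$.
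\end{proof}

\begin{corollary}\label{c:up}
Every sparse class with parameter $k$ can be identified, with error probability at most $2/p$, from
\[
C\big(k^2N+k\sqrt{pN}+p^{3/4}N^{1/4}\big)
\]
samples, where $C$ depends only on $M$.
\end{corollary}

\begin{proof}
We have $(k\delta\gamma/\kappa)^2=k^2N(1+p/n)/n$ and $(\delta\gamma^3/\kappa)^2=N(1+p/n)^3/n$. Both are small when $C$ is large. Apply Theorem~\ref{th:up} and Lemma~\ref{l:test}.
\end{proof}

Algorithm~\ref{a:gen} solves $p+1$ linear programs with $O(p^2)$ variables each, and otherwise uses standard matrix operations. The exponent in its running time does not depend on $k$. The test then requires one decision of whether $\wh\cG\in\cC$.

\section{Star Forest GGMs}\label{s:low}

We now show that the term $p^{3/4}N^{1/4}$ is necessary for the simplest graphs with hubs. A \emph{star forest} is a disjoint union of stars and isolated nodes.

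In Theorem~\ref{th:deglow} the hidden direction $z$ was attached to a few nodes. Here we attach it to the leaves of a few stars, in proportion to their edge weights. This creates strong edges between the centers. To detect the change, a test has to use what the data reveal about those weights. Their squared correlation with any estimate is only of order $n/p$, which turns the quantity $n^2/p$ of Theorem~\ref{th:deglow} into $n^4/p^3$.

\begin{theorem}\label{th:low}
Fix $h\ge2$. There are positive constants $c,\kappa_0,m_0$, depending on $h$ and $M$, with the following property. Let $\kappa\le\kappa_0$, let $m$ be a multiple of $h$ with $m_0\le m\le\sqrt p$, and suppose
\begin{equation}\label{eq:range}
4m\le n\le c\,\kappa^{-1/2}\min\big\{p/m,\ (p^3\log m)^{1/4}\big\}.
\end{equation}
Then no test based on $n$ samples distinguishes the following two subsets of $\cM$ with both errors at most $1/3$:
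\begin{itemize}
\item[(i)] $\cG$ is a star forest with maximum degree at most $p/m$;
\item[(ii)] $\cG_\kappa$ contains an $h$-clique.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the two mixtures.} Let $q=\lfloor p/3\rfloor$. Choose disjoint sets $H,\cV_1,\cV_2$ of sizes $m,q,q$, and let $L=\cV\setminus H$. Partition $H$ into $m/h$ groups of size $h$. Put
\[
a=4\sqrt\kappa,\qquad \alpha^2=am/q.
\]
Each $j\in\cV_1$ independently chooses a uniform center $\pi(j)\in H$ and a uniform sign $\sigma_j$. Define $B\in\R^{L\times H}$ by $B_{j,\pi(j)}=\alpha\sigma_j$, with all other entries zero. Its columns $b_u$ have disjoint supports.

Let $\Gamma$ be the event that every center is chosen between $q/(2m)$ and $2q/m$ times. Since $q/m\ge m/4$, the Chernoff bound gives $\P(\Gamma^c)\le2me^{-m/32}$. On $\Gamma$ we have $a/2\le\|b_u\|^2\le2a$.

Independently choose a uniform group $g$, and a vector $z$ supported on $\cV_2$ as in Lemma~\ref{l:hidden}. Set $w=\mathbf 1_\Gamma\sum_{u\in g}b_u$. Then $\|w\|^2\le2ah\le1/4$ for small $\kappa_0$. Given these choices, define
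\begin{equation}\label{eq:model}
X_H\sim\cN(0,I),\qquad X_L=BX_H+(Z+Y)/\sqrt2,
\end{equation}
where $X_H,Z,Y$ are independent and $Z\sim\cN(0,I)$. Under the null, $Y\sim\cN(0,I)$. Under the alternative, $Y\sim\cN(0,I+wz^T+zw^T)$.

In the notation of \eqref{eq:block}, $A=I$ under the null and $A=I+(wz^T+zw^T)/2$ under the alternative. On $\Gamma$ we have $\|B\|^2\le2a$ and $\|A-I\|^2\le ah/2$, so both covariance matrices lie in $\cM$ for small $\kappa_0$.

Under the null, $\Omega_L=I$, $\Omega_{LH}=-B$, and $\Omega_H=I+B^TB$ is diagonal. Hence (i) holds on $\Gamma$. Under the alternative, \eqref{eq:inv} shows that on $\Gamma$, for distinct $u,v\in g$,
\[
\Omega_{uv}=b_u^TA^{-1}b_v=\frac{\|b_u\|^2\|b_v\|^2}{4-\|w\|^2}\ge\frac{a^2}{16}=\kappa.
\]
Hence (ii) holds on $\Gamma$. A successful test would therefore force the two mixture laws of the $n$ samples to be at total variation distance at least $1/3-2\P(\Gamma^c)$. We will show that their distance is small.

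\emph{Step 2: a more informative experiment.} Let $\tau^2=8n\alpha^2=32nm\sqrt\kappa/q$. By \eqref{eq:range}, $\tau^2\le128c$, which we may take to be at most $1/2$. Suppose we observe the $n$ copies of $Y$, together with $D=(D_j)_{j\in\cV_1}$, where
\[
D_j=\tau\sigma_je_{\pi(j)}+G_j\in\R^H
\]
and the $G_j$ are standard Gaussian vectors, independent of each other and of everything else.

The original data can be simulated from these observations, up to a small error. Draw a standard Gaussian $n\times m$ matrix $\mathbf X$ to serve as the samples of $X_H$. The bound $\P(\|\mathbf X\|>\sqrt n+\sqrt m+t)\le e^{-t^2/2}$ \citep{DS01} and the condition $n\ge4m$ give $\|\mathbf X\|^2\le4n$, except with probability $e^{-n/8}$. On this event, for each $j\in\cV_1$, add to $(\alpha/\tau)\mathbf XD_j$ an independent centered Gaussian vector with covariance
\[
\tfrac12I_n-\mathbf X\mathbf X^T/(8n)\succeq0.
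\]
Given $\mathbf X$, the parameters and the copies of $Y$, the resulting vectors are independent with laws $\cN(\alpha\sigma_j\mathbf Xe_{\pi(j)},I_n/2)$. This is the conditional law of the $n$ samples of $(BX_H+Z/\sqrt2)_j$. For $j\in L\setminus\cV_1$, draw from $\cN(0,I_n/2)$. Adding the copies of $Y/\sqrt2$ produces samples of \eqref{eq:model}.

The same simulation is used under both hypotheses. So the distance between the original mixtures is at most $2e^{-n/8}$ plus the distance in the new experiment, which is the experiment of Lemma~\ref{l:hidden}.

\emph{Step 3: the overlap of two posterior draws.} Let $(\pi,\sigma,g)$ and $(\pi',\sigma',g')$ be conditionally independent draws from the posterior given $D$, with corresponding vectors $w,w'$. The groups $g,g'$ are uniform, and independent of each other and of all other variables. Put
\[
\psi_j=\sigma_j\sigma'_j\,\mathbf 1\{\pi(j)\in g\}\,\mathbf 1\{\pi'(j)\in g'\}.
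\]
Then $|\ip w{w'}|\le\alpha^2|\sum_j\psi_j|$: equality holds if both draws satisfy $\Gamma$, and the left side is zero otherwise. The posterior of $(\pi,\sigma)$ is a product over $j$. Therefore, given only $g$ and $g'$, the $\psi_j$ are i.i.d.\ with values in $[-1,1]$. Denote their mean by $\mu_{gg'}$.

For $x\in\R^H$, define
\[
\Lambda(x)=\frac{e^{-\tau^2/2}}m\sum_{u\in H}\cosh(\tau x_u),\qquad
\phi_g(x)=\frac{e^{-\tau^2/2}}m\sum_{u\in g}\sinh(\tau x_u).
\]
The density of $D_j$ relative to $\cN(0,I)$ is $\Lambda$, and the posterior mean of $\sigma_j\mathbf 1\{\pi(j)\in g\}$ is $\phi_g(D_j)/\Lambda(D_j)$. Thus, for a standard Gaussian vector $G$,
\[
\mu_{gg'}=\E\big[\phi_g(G)\phi_{g'}(G)/\Lambda(G)\big].
\]
If $g\ne g'$, changing the signs of the coordinates in $g$ negates the integrand, so $\mu_{gg'}=0$. If $g=g'$, the bound $\Lambda\ge e^{-\tau^2/2}$ gives
\begin{equation}\label{eq:mu}
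0\le\mu_{gg}\le e^{-\tau^2/2}\,\frac h{m^2}\cdot\frac{e^{2\tau^2}-1}2\le\frac{2h\tau^2}{m^2}.
\end{equation}

\emph{Step 4: the divergence.} Let $\Psi=\sum_j\psi_j-q\mu_{gg'}$. Since $n\alpha^2=\tau^2/8$,
\begin{equation}\label{eq:split}
\frac{3n^2\ip w{w'}^2}q\le\frac{3\tau^4}{32}\,q\mu_{gg'}^2+\frac{3\tau^4}{32}\,\frac{\Psi^2}q.
\end{equation}
The first term vanishes when $g\ne g'$. When $g=g'$, by \eqref{eq:mu} it is at most
\[
\frac38h^2q\Big(\frac{\tau^2}m\Big)^4=\frac38\,2^{20}h^2\,\frac{n^4\kappa^2}{q^3}\le\frac12\log m,
\]
where the last step uses \eqref{eq:range} with $c$ small.

For the second term, condition on $g,g'$. Hoeffding's lemma gives $\E e^{\lambda\Psi}\le e^{q\lambda^2/2}$ for all $\lambda$. Averaging over $\lambda\sim\cN(0,2s)$ gives $\E e^{s\Psi^2}\le(1-2sq)^{-1/2}$ when $2sq<1$. Since $\P(g=g')=h/m$, Lemma~\ref{l:hidden} and \eqref{eq:split} yield
\[
1+\chi^2\le\Big(1-\frac{3\tau^4}{16}\Big)^{-1/2}\Big(1+\frac h{\sqrt m}\Big).
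\]
For small $c$ and large $m_0$, each of $\chi^2$, $e^{-n/8}$ and $\P(\Gamma^c)$ is below $1/100$. The distance between the original mixtures is then at most $0.07$, whereas Step 1 shows that a successful test requires more than $0.3$.
\end{proof}

\begin{corollary}\label{c:low}
Let $\cC$ be a sparse class with parameter $k$ that contains all star forests. For $\kappa\le\kappa_0$ and large $p$, we have $n^*(\cC)\ge c\,(N+p^{3/4}N^{1/4})$. All constants depend only on $k$ and $M$.
\end{corollary}

\begin{proof}
Take $h=k+2$ and $m=h\lfloor p^{1/8}\rfloor$. For large $p$, the minimum in \eqref{eq:range} is its second term, and $\log m\ge(\log p)/8$. The largest integer below the right side of \eqref{eq:range} exceeds $4m$ and is at least a constant multiple of $p^{3/4}N^{1/4}$. Theorem~\ref{th:low} rules out this sample size, and hence all smaller ones. The term $N$ comes from Theorem~\ref{th:deglow}.
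\end{proof}

\section{Strongly $k$-separable GGMs, Generalized FVSs and Other Classes}\label{s:main}

The preceding bounds combine into our main result.

\begin{theorem}\label{th:main}
Fix $M>1$ and a sparse class $\cC$. There are $\kappa_0,p_0>0$ such that the following holds for all $p\ge p_0$ and $0<\kappa\le\kappa_0$, with $N=\kappa^{-2}\log p$ and with implied constants depending only on $\cC$ and $M$.
\begin{itemize}
\item[(a)] If the degrees in $\cC$ are bounded, then $n^*(\cC)=\Theta(N+p^{1/2}N^{1/2})$.
\item[(b)] If $\cC$ contains all star forests, then $n^*(\cC)=\Theta(N+p^{3/4}N^{1/4})$.
\end{itemize}
If $\cC$ is closed under disjoint unions, then exactly one of these two cases applies.
\end{theorem}

\begin{proof}
Part (a) is Corollary~\ref{c:deg}. Part (b) follows from Corollaries~\ref{c:up} and \ref{c:low}, since $\sqrt{pN}\le\max\{N,p^{3/4}N^{1/4}\}$. If the degrees in $\cC$ are unbounded, then $\cC$ contains every star, because it is closed under subgraphs. Closure under disjoint unions then gives every star forest.
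\end{proof}

Forests, planar graphs, graphs of treewidth at most $k$ and $k$-degenerate graphs all fall under (b). We next check the two classes introduced by \citet{ST18}.

\begin{definition}
A graph is \emph{strongly $k$-separable} if no two nodes are joined by more than $k$ internally disjoint paths, where an edge counts as a path. It has a \emph{$k$-generalized FVS of size $\ell$} if deleting at most $\ell$ nodes makes it strongly $k$-separable.
\end{definition}

By Menger's theorem, this agrees with their definition in terms of separators.

\begin{corollary}
Fix $k\ge1$ and $\ell\ge0$. For small $\kappa$ and large $p$, identifying strong $k$-separability and identifying the existence of a $k$-generalized FVS of size $\ell$ both have sample complexity $\Theta(N+p^{3/4}N^{1/4})$.
\end{corollary}

\begin{proof}
Both classes are closed under subgraphs and contain all forests. \citet{Mad73} proved that every graph with an edge has adjacent nodes $u,v$ joined by $\min\{d_u,d_v\}$ internally disjoint paths. A strongly $k$-separable graph therefore has no subgraph of minimum degree above $k$, so it is $k$-degenerate. Adding $\ell$ nodes raises the degeneracy by at most $\ell$. Theorem~\ref{th:main}(b) applies.
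\end{proof}

Strong separability of $\wh\cG$ can be decided by maximum flow computations, so the whole test runs in polynomial time with an exponent independent of $k$. For a generalized FVS, this last step is repeated over the $O(p^\ell)$ candidate sets.

Our bounds also show how large the hubs must be before they make identification harder.

\begin{corollary}
Fix $\theta\in(0,1]$ and a sufficiently small $\kappa>0$. Identifying forests on $p$ nodes with maximum degree at most $p^\theta$ has sample complexity $p^{f(\theta)+o(1)}$, where
\[
f(\theta)=\max\big\{1/2,\ \min\{\theta,3/4\}\big\}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:degup} and Lemma~\ref{l:test} give the upper bound $O(\sqrt{p\log p}+p^\theta\log p)$, and Corollary~\ref{c:up} gives $O((p^3\log p)^{1/4})$. Theorem~\ref{th:deglow} with $h=3$ shows that the exponent is at least $1/2$. For $\theta>1/2$, apply Theorem~\ref{th:low} with $h=3$ and $m=3\lceil p^{1-f(\theta)}\rceil$. Then $p/m\le p^\theta$, and for large $p$ all conditions hold when $n$ is a small constant multiple of $p^{f(\theta)}$.
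\end{proof}

\section{Conclusion}\label{s:conc}

We have determined the sample complexity of checking a sparsity assumption on a well-conditioned GGM, without assuming faithfulness or sparsity under the alternative. For a fixed edge strength, bounded degree takes $\Theta((p\log p)^{1/2})$ samples. Every other sparse class closed under disjoint unions takes $\Theta((p^3\log p)^{1/4})$ samples, as does the existence of a generalized FVS. The algorithms return entrywise error bounds that remain valid when the model is dense.

Our results require a known eigenvalue bound $M$, and we have not optimized the dependence on $M$ or $k$. They also leave open the rates for denser classes, such as bipartite graphs or graphs without four-cycles.

\end{document}
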